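\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,mathrsfs}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\allowdisplaybreaks[1]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\Ex{\mathbf{E}}
\def\Pb{\mathbf{P}}
\def\HH{\mathcal{H}}
\def\GG{\mathcal{G}}

\begin{document}
\title{Poisson Source Localization on the Plane.\\ Cusp Case under Communication Constraints.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Poisson source with a cusp-type front of order $\kappa\in(0,1/2)$ is observed by $k$ detectors at intensity level $n$. Each detector may transmit $b$ bits in each of $r$ rounds. We find the minimax mean square error of localization, up to constant factors, for all $n$ and $k$, every fixed $r$ and all $b\geq C\ln(nk)$. At high intensity and without feedback, the accuracy of the Bayes estimator requires of order $k^{1/(2\kappa+1)}$ bits per detector. Hence transmitting rounded arrival times loses a power of $k$ in large networks. Every additional round lowers the exponent. With messages of logarithmic length, about $\ln\ln k/\ln\frac{2}{1-2\kappa}$ rounds are necessary and sufficient.
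\end{abstract}

\bigskip\noindent\textbf{Key words}: Inhomogeneous Poisson process, source localization, cusp-type singularity, distributed estimation, minimax risk, feedback.

\section{Introduction}

A source at an unknown point $\vartheta$ of the plane starts to emit at time $0$. The emission travels with a known speed $\nu$ and reaches the detector at the point $\vartheta_j$ at time $\tau_j(\vartheta)=\nu^{-1}\|\vartheta_j-\vartheta\|$, $j=1,\ldots,k$. The detectors register independent Poisson processes $X_j=(X_j(t),0\leq t\leq T)$ with intensities
\begin{equation}\label{model}
nS_j\bigl(t-\tau_j(\vartheta)\bigr)+n\lambda_0 .
\end{equation}
The noise level $\lambda_0>0$ and the signals are known. In the cusp case $S_j(t)$ vanishes for $t\leq0$ and then grows as $t^\kappa$, $0<\kappa<\frac12$, so the Fisher information is infinite. Throughout the paper
\[
\alpha=2\kappa+1,\qquad \gamma=\tfrac12-\kappa,\qquad \varphi_x=x^{-1/\alpha},\qquad K=k^{1/\alpha}=\varphi_n/\varphi_{nk}.
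\]

Chernoyarov, Dachian and Kutoyants \cite{CDK} proved that for fixed $k$ and $n\to\infty$ the Bayes estimator (BE) has error of order $\varphi_n$ and is asymptotically efficient. One detector was treated in \cite{D03}, smooth and discontinuous fronts in \cite{CK,FKT}, and two sources in \cite{CDFK}. The BE needs all $k$ trajectories in one place. The paper \cite{CDK} ends with a cheaper two-step method, taken from \cite{CK}: each detector estimates its arrival time, and the $k$ estimates are combined by least squares. The rate in $n$ is again $\varphi_n$.

This agreement hides the dependence on $k$. Averaging $k$ independent errors divides the variance by $k$. The complete data divide the mean square error by $k^{2/\alpha}$, and $2/\alpha>1$. There is no such gap in smooth models. We ask what the detectors must transmit in order to close it.

Our theorem covers all relations between $n$ and $k$. It is simplest at high intensity, $k\leq n^{2\kappa}$. For $b\geq C\ln(nk)$ the minimax mean square errors then have the following orders:
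\begin{align*}
&{\bf a})\ \text{complete data:}&&\varphi_{nk}^2,\\
&{\bf b})\ \text{one message of $b$ bits per detector:}&&\varphi_{nk}^2+\frac{\varphi_n^2}{k\,b^{1-2\kappa}},\\
&{\bf c})\ \text{$r$ rounds of $b$ bits, with feedback:}&&\varphi_{nk}^2\max\Bigl\{1,\frac{K^{\gamma^r}}{b^{\gamma+\dots+\gamma^r}}\Bigr\}^2 .
\end{align*}
By {\bf b}), no message as short as a rounded arrival time improves on averaging by more than a logarithmic factor, whatever is done with the messages afterwards. Although the parameter is two-dimensional, the accuracy {\bf a}) requires polynomially long messages. For $\kappa=\frac14$ the required length is $k^{2/3}$ with one round, $k^{2/15}$ with two and $k^{2/63}$ with three. When $k>n^{2\kappa}$ another regime appears, in which it is better to report individual Poisson events than counts.

Communication constraints have been studied extensively for regular parametric models \cite{ZDJW,BGMNW,BHO,CW} and for nonparametric ones \cite{ZL}. Interaction is known to help in sparse high-dimensional estimation \cite{ACST}, and by a logarithmic factor in two-party density estimation \cite{Liu}. Vempaty and Varshney \cite{VV} consider non-regular noise of bounded support, with block coding of a long sequence of parameters. Weiss \cite{W} considers localization from compressed wideband signals. We know of no earlier result of this kind for cusp-type singularities. The bounds of \cite{BHO} require a score function, which our model lacks. Comparing two fixed positions does not suffice either, since a detector could devote its whole message to that comparison.

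Our lower bound rests on the following fact (Lemma \ref{L2}). A detector knows its arrival time only up to $\varphi_n$, so it must spread its bits over an interval of this length. At high intensity any $b$-bit message therefore behaves, on average, no better than a regular observation with Fisher information $\varphi_n^{-2}b^{1-2\kappa}$. The proof reads the trajectory backwards in time and uses the absence of signal before its arrival. We borrow several tools. Bounding the Hellinger distance by mutual information, and using the product structure of transcripts, follows \cite{BGMNW}; sub-Gaussian bounds for quantized data appear in \cite{BHO}. We also use the energy inequality for increasing processes \cite{DM}. The upper bound uses the method of Ibragimov and Khasminskii \cite{IH81} and the familiar idea of shrinking a window around a preliminary estimate \cite{LBM,CW}.

\section{Main result}

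The numbers $n\geq1$ and $k\geq3$ are arbitrary. The signals and the detectors may change with them, provided that the following conditions hold with a fixed $A\geq1$.

\bigskip
Conditions $\mathscr C$.

$\mathscr C_1$. {\it The set $\Theta$ of possible positions is fixed, bounded, open and convex, and $A^{-1}\leq\tau_j(\vartheta)\leq T-A^{-1}$ on $\Theta$.}

$\mathscr C_2$. {\it The functions $S_j$ vanish for $t\leq0$. On $(0,T]$ they are locally Lipschitz, with $A^{-1}t^\kappa\leq S_j(t)\leq At^\kappa$ and $|S_j'(t)|\leq At^{\kappa-1}$ a.e.}

$\mathscr C_3$. {\it For all $\vartheta,\vartheta'\in\Theta$ we have $\frac1k\sum_{j}|\tau_j(\vartheta)-\tau_j(\vartheta')|^2\geq A^{-2}\|\vartheta-\vartheta'\|^2$.}
\bigskip

The signals of \cite{CDK} satisfy $\mathscr C_2$. Condition $\mathscr C_3$ holds if a fixed proportion of the detectors can be grouped into disjoint triples spanning triangles of area bounded below. This is because $\nu^2(\tau_i^2-\tau_j^2)$ is affine in $\vartheta$, with gradient $2(\vartheta_j-\vartheta_i)$. Positive constants $c,C$ may change from line to line and depend only on $\kappa,\lambda_0,\nu,T,A,\Theta$. Further dependence is shown by a subscript.

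A {\it procedure with $r$ rounds and $b$ bits} is defined as follows. A random element $U$, independent of the data, is available to everybody. In round $m=1,\ldots,r$ the detectors simultaneously send messages $M_{j,m}$ from an alphabet of at most $2^b$ letters. Write $\Pi_m$ for all the messages of the first $m$ rounds. The message $M_{j,m}$ is any measurable function of $(X_j,U,\Pi_{m-1})$, and the estimator $\bar\vartheta$ is any measurable function of $(U,\Pi_r)$. Thus $r=1$ means no feedback. Put
\[
R_r=R_r(n,k,b)=\inf\ \sup_{\vartheta\in\Theta}\Ex_\vartheta\|\bar\vartheta-\vartheta\|^2,
\]
where the infimum is over all such procedures.

Let $\ell(x)=\ln(e+1/x)$. For $\varepsilon\geq\varphi_{nk}$ define
\begin{equation}\label{beta}
q_\varepsilon=\frac1{nk\varepsilon^\alpha}\leq1,\qquad
\beta(\varepsilon)=\min\Bigl\{\varepsilon^{-1}q_\varepsilon^{1/(1-2\kappa)},\ nq_\varepsilon\,\ell(n\varepsilon)\Bigr\}.
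\end{equation}
The first term equals $(nk\varepsilon^2)^{-1/(1-2\kappa)}$. We shall see that $\beta(\varepsilon)$ is the number of bits per unit of time needed for accuracy $\varepsilon$. The function $\beta$ is continuous and
\begin{equation}\label{reg}
\varepsilon\beta(\varepsilon)\leq1,\qquad y^{-C}\beta(\varepsilon)\leq\beta(y\varepsilon)\leq y^{-1}\beta(\varepsilon)\quad\text{for }y\geq1 .
\end{equation}
Let $\Psi(x)$ be the smallest $\varepsilon\geq\varphi_{nk}$ with $\beta(\varepsilon)\leq x$, and set
\[
\varepsilon_0=\varphi_n,\qquad \varepsilon_m=\Psi(b/\varepsilon_{m-1}),\quad m\geq1 .
\]
For $b\geq1$ this sequence is non-increasing, by \eqref{reg}.

\begin{theorem}\label{T1}
Under conditions $\mathscr C$, for all $n\geq1$, $k\geq3$ and $r\geq1$,
\[
R_r\geq c^{\,r}\varepsilon_r^2\quad\text{if }b\geq1,\qquad\qquad
R_r\leq C_r\,\varepsilon_r^2\quad\text{if }b\geq C_r\ln(nk).
\]
\end{theorem}

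The recursion can be solved. The number $N=n\varphi_n$ below is the order of the number of events in a time interval of length $\varphi_n$.

\begin{corollary}\label{Cor}
Let $r$ be fixed and $b\geq C_r\ln(nk)$. Without feedback,
\[
R_1\asymp\varphi_n^2\left[\frac1{k^{2/\alpha}}+\min\left\{\frac1{k\,b^{1-2\kappa}},\ \Bigl(\frac N{kb}\ln\Bigl(e+\frac{kb}{N^{\alpha+1}}\Bigr)\Bigr)^{2/\alpha}\right\}\right],
\]
and $R_1=O(\varphi_{nk}^2)$ if and only if $N\ln(1+K/N)=O(b)$. If $k\leq n^{2\kappa}$, then $R_r$ has the order {\bf c}) given in the Introduction.
\end{corollary}

\begin{theorem}\label{T2}
Assume conditions $\mathscr C$ and put $r_k=\ln\ln k/\ln(1/\gamma)$. If $b\geq C\ln(nk)$ and $r\geq r_k+5$, then $R_r\leq C\varphi_{nk}^2$. Conversely, let $k\to\infty$ with $k\leq n^{2\kappa}$, $1\leq b\leq(\ln k)^a$ and $r\leq(1-\eta)r_k$, where $a,\eta>0$ are fixed. Then $R_r/\varphi_{nk}^2\to\infty$.
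\end{theorem}

\noindent{\bf Proof of Theorem \ref{T1}.} The lower bound follows from Lemmas \ref{L1}--\ref{L3} and the upper bound from Lemmas \ref{L4}--\ref{L6}. A change of the units of time and length affects only the constants, so we assume $\nu=1$ and $10\leq\tau_j\leq T-10$. Note that $\varphi_n\leq1$.

Write $\HH^2(P,Q)=\int(\sqrt{{\rm d}P}-\sqrt{{\rm d}Q})^2$, and let $P^M$ be the law of a statistic $M$ under $P$. Recall that $\HH^2$ is jointly convex, is subadditive for products, and does not increase on passing to a statistic. The total variation distance is at most $\HH$. The affinity $1-\HH^2/2$ is multiplicative. For Poisson laws with intensities $\lambda,\lambda'$ it equals $\exp\{-\frac12\int(\sqrt\lambda-\sqrt{\lambda'})^2{\rm d}t\}$, see \cite{Kut98}.

When one detector is considered we omit $j$ and write $P_\tau$, $\Ex_\tau$ for the law and expectation with arrival time $\tau\in[0,T]$. If $\tau'=\tau+s>\tau$, then $\mathscr C_2$ gives, for $t>\tau$,
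\begin{equation}\label{diff}
|S(t-\tau)-S(t-\tau')|\leq C\min\{(t-\tau)^\kappa,\ s(t-\tau)^{\kappa-1}\}.
\end{equation}
Using the interval $[\tau,\tau']$ for the lower bound, we obtain
\begin{equation}\label{full}
cs^\alpha\leq\int_0^T[S(t-\tau)-S(t-\tau')]^2{\rm d}t\leq Cs^\alpha,\qquad \HH^2(P_\tau,P_{\tau'})\leq Cns^\alpha .
\end{equation}
In particular, by the two-point bound, even the complete data cannot give a risk below $c\varphi_{nk}^2$.

\begin{lemma}\label{L1}
Let $J$ be an interval of length $\rho\leq\varphi_n$, and put $\mu=n\rho$. Let $P,Q_0,Q_1$ be the Poisson laws on $J$ with intensities $n\lambda_0$, $n\lambda_0(1+f_0)$, $n\lambda_0(1+f_1)$, where $0\leq f_0,f_1\leq C\rho^\kappa$ and $|f_1-f_0|\leq\omega$. Let $M$ be a finite-valued randomized statistic of the process $X$, and let $\iota$ be the mutual information of $X$ and $M$ under $P$. Then for every $x\in(0,1]$
\[
\HH^2(Q_0^M,Q_1^M)\leq C\omega^2\Bigl(1+\frac\iota x\Bigr)\Bigl(\mu x^{1-\kappa}+\frac x{\ell(\mu)}\Bigr).
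\]
\end{lemma}
{\bf Proof.} Expectations are under $P$. For $a\in[0,1]$ put $f_a=f_0+a(f_1-f_0)$, let $L_a$ be the corresponding density with respect to $P$, and let $D=L_1-L_0$. Suppose that $G$ is an event determined by $X$, with $P(G)\geq c$. Suppose that $L_0\geq1/y$ on $G$ for some $y\geq1$, and that
\[
\Ex_G\exp\{z(D-\Ex_GD)\}\leq e^{vz^2/2}\quad\text{for all real }z,
\]
where $\Ex_G=\Ex(\cdot\,|\,G)$. We claim that
\begin{equation}\label{trunc}
\HH^2(Q_0^M,Q_1^M)\leq Cy\,(v\iota+\Gamma),\qquad \Gamma=\Ex\bigl[(\sqrt{L_1}-\sqrt{L_0})^2;G^c\bigr].
\end{equation}
Split each probability $Q_i(M=m)$ according to $G$ and $G^c$. The function $(\sqrt u-\sqrt{u'})^2$ is subadditive and is at most $(u-u')^2/u$. Hence
\[
\HH^2(Q_0^M,Q_1^M)\leq\sum_m\frac{\Ex[D;G,M=m]^2}{\Ex[L_0;G,M=m]}+\Gamma\leq y\,\Ex_G\bigl[\Ex_G(D|M)^2\bigr]+\Gamma .
\]
By the variational formula for relative entropy \cite[Chapter 4]{BLM}, the square of $\Ex_G(D|M=m)-\Ex_GD$ is at most $2v$ times the relative entropy of the law of $X$ given $G,M=m$ with respect to its law given $G$. The mean of this entropy is the mutual information of $X$ and $M$ given $G$, which is at most $\iota/P(G)$ by the chain rule. Finally $\Ex D=0$, so $P(G)^2(\Ex_GD)^2=\Ex[D;G^c]^2\leq4\Gamma$. This proves \eqref{trunc}.

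{\it Case $\mu\geq x^{\kappa/2}$.} Since $n\rho^\alpha\leq1$, for every real $p$
\[
\Ex L_a^p=\exp\Bigl\{n\lambda_0\int_J[(1+f_a)^p-1-pf_a]{\rm d}t\Bigr\}\leq C_p .
\]
Moreover,
\[
\partial_a\ln L_a=\int_J\frac{f_1-f_0}{1+f_a}\,({\rm d}X-n\lambda_0{\rm d}t)-n\lambda_0\int_J\frac{(f_1-f_0)f_a}{1+f_a}\,{\rm d}t .
\]
Put $\bar\omega=\omega\sqrt{1+\mu}$. By Rosenthal's inequality the first term has $L^p$-norm at most $C_p\bar\omega$. The second is bounded by $C\omega\mu\rho^\kappa\leq C\bar\omega$. H\"older's inequality and integration in $a$ show that $D$ and $\sqrt{L_1}-\sqrt{L_0}$ have $L^p$-norms at most $C_p\bar\omega$ for all $p\geq2$.

Take $G=\{L_0\geq1/y,\ |D|\leq y\bar\omega\}$ with $y=y_0x^{-\kappa/6}$. Then $P(G^c)\leq C_py^{-p}$. With $p=12/\kappa$ and a large constant $y_0$ this is at most $x^2/2$. Hence $\Gamma\leq C\bar\omega^2x$, and we may take $v=y^2\bar\omega^2$. Now \eqref{trunc} gives the bound $C\bar\omega^2x^{-\kappa/2}(\iota+x)$. It remains to note that $1+\mu\leq2\mu x^{-\kappa/2}$.

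{\it Case $\mu<x^{\kappa/2}$.} Let $X(J)$ be the number of events in $J$. Since $\mu\leq1$, we have $c\leq L_a\leq C^{X(J)}$ and $|\partial_a\ln L_a|\leq\omega(X(J)+\lambda_0)$. Therefore
\[
|D|+|\sqrt{L_1}-\sqrt{L_0}|\leq\omega\, C^{X(J)+1}.
\]
Take $G=\{X(J)\leq p\}$ with $p=\lceil2/\kappa\rceil$, and $y=C$. Then $P(G)\geq e^{-\lambda_0}$ and $\Gamma\leq C\omega^2\mu^{p+1}\leq C\omega^2\mu x$. Let $D_0$ be the value of $D$ when there are no events. Given $G$, the variable $D-D_0$ is bounded by $C\omega$ and is nonzero with probability at most $C\mu$. So
\[
\Ex_G\exp\Bigl\{\frac{\ell(\mu)(D-D_0)^2}{C^2\omega^2}\Bigr\}\leq1+C\mu\,(e+1/\mu)\leq C .
\]
By the usual characterization of sub-Gaussian variables \cite[Section 2.3]{BLM} we may take $v=C\omega^2/\ell(\mu)$. Then \eqref{trunc} gives $C\omega^2(\iota/\ell(\mu)+\mu x)$, as required.

\begin{lemma}\label{L2}
Let $M$ be a statistic of one detector with at most $2^B$ values, $B\geq1$. Let $0<h\leq w\leq\varphi_n$ and $I=[\tau_0-w,\tau_0+w]$, where $10\leq\tau_0\leq T-10$. Then
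\[
\frac1w\int_I\ \sup_{|\tau'-\tau|\leq h}\HH^2(P_\tau^M,P_{\tau'}^M)\,{\rm d}\tau\leq C\left[nh^2\Bigl(\frac Bw\Bigr)^{1-2\kappa}+\frac Bw\,\frac{h^\alpha}{\ell(nh)}\right].
\]
\end{lemma}
{\bf Proof.} Put $\Delta=w/B$. If $\Delta<4h$, the claim follows from \eqref{full}, so let $\Delta\geq4h$. Our reference law is $P_\sigma$ with $\sigma=\tau_0+2w$. Under it there is only noise on $[0,\sigma]$.

{\it Step 1. The message says little about a short interval at the arrival time.} Let $\GG_t$ be the $\sigma$-field generated by the events in $(t,T]$; it decreases in $t$. Let $\eta_t\in[0,B]$ be the Shannon entropy of the conditional law of $M$ given $\GG_t$ under $P_\sigma$. For $\rho\leq w$ and $\tau\in I$ put
\[
\iota_\rho(\tau)=\eta_{\tau-h+\rho}-\Ex_\sigma(\eta_{\tau-h}\,|\,\GG_{\tau-h+\rho})\geq0 .
\]
This random variable is the mutual information between $M$ and the data in $(\tau-h,\tau-h+\rho]$, given the realized data to the right of that interval. We show that
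\begin{equation}\label{spread}
\frac1w\int_I\Ex_\tau\iota_\rho(\tau)\,{\rm d}\tau\leq C\frac\rho\Delta .
\end{equation}
The difficulty is that the law in \eqref{spread} moves together with the interval.

Let $Z_\tau={\rm d}P_\tau/{\rm d}P_\sigma$, which is continuous in $\tau$. If $\lambda_\tau$ is the intensity of $P_\tau$ and $g_\tau=(\lambda_\tau-\lambda_\sigma)/\sqrt{\lambda_\sigma}\in L^2[0,T]$, then $\Ex_\sigma Z_\tau Z_{\tau'}=\exp\langle g_\tau,g_{\tau'}\rangle$. By \eqref{full}, $\|g_\tau\|\leq C$ on $I$. Consequently $\Ex_\sigma Z_\tau^2\leq C$ and
\[
\Ex_\sigma(Z_\tau-Z_{\tau'})^2\leq C\|g_\tau-g_{\tau'}\|^2\leq C\bigl(|\tau-\tau'|/\varphi_n\bigr)^\alpha,\qquad\tau,\tau'\in I.
\]
Since $\alpha>1$, Kolmogorov's chaining argument gives $\Ex_\sigma\sup_IZ_\tau^2\leq C$.

Let $t_1<t_2<\ldots$ be the points of $I$ in a grid of step $\rho$, and put $\iota_l=\iota_\rho(t_l)$. The variable $\iota_l$ is $\GG_{t_l-h+\rho}$-measurable, and by telescoping
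\[
\Ex_\sigma\Bigl(\sum_{l'\leq l}\iota_{l'}\,\Big|\,\GG_{t_l-h+\rho}\Bigr)\leq\eta_{t_l-h+\rho}\leq B .
\]
Hence $\Ex_\sigma(\sum_l\iota_l)^2\leq2\sum_l\Ex_\sigma[\iota_l\sum_{l'\leq l}\iota_{l'}]\leq2B^2$, and
\[
\sum_l\Ex_{t_l}\iota_l\leq\Ex_\sigma\Bigl[\sup_IZ_\tau\sum_l\iota_l\Bigr]\leq CB .
\]
Integration over the shift of the grid in $[0,\rho)$ gives \eqref{spread}.

{\it Step 2. Passing from $\tau$ to $\tau'$ one scale at a time.} Let $\rho_i=2^ih$, and let $i_*\geq2$ be the largest index with $\rho_i\leq\Delta$. Put $Q_1=P_\tau$. For $2\leq i\leq i_*$ let $Q_i$ be the Poisson law with intensity $\lambda_{\tau'}$ on $[0,\tau-h+\rho_i]$ and $\lambda_\tau$ afterwards. By \eqref{diff},
\begin{equation}\label{tail}
\HH^2(Q_{i_*},P_{\tau'})\leq Cnh^2\Delta^{2\kappa-1}.
\end{equation}

Compare $Q_{i-1}$ and $Q_i$, and let $J=(\tau-h,\tau-h+\rho_i]$. To the left of $J$ both are pure noise. To the right of $J$ both coincide with $P_\tau$. On $J$ they satisfy the assumptions of Lemma \ref{L1} with $\omega=Ch\rho_i^{\kappa-1}$. Indeed, for $i=2$ both signals are at most $Ch^\kappa$ on $J$. For $i\geq3$ the intensities differ only at distance at least $\rho_i/4$ to the right of $\tau$ and $\tau'$.

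Fix the data to the right of $J$ and regard the noise to its left as randomization. Then $M$ is a randomized statistic of the data in $J$. As $J\subset[0,\sigma]$, its mutual information in the sense of Lemma \ref{L1} is exactly $\iota_{\rho_i}(\tau)$. By convexity and Lemma \ref{L1} with $x=\rho_i/\Delta$,
\[
\HH^2(Q_{i-1}^M,Q_i^M)\leq C\Bigl(1+\frac\Delta{\rho_i}\Ex_\tau\iota_{\rho_i}(\tau)\Bigr)\left[nh^2\Delta^{2\kappa-1}\Bigl(\frac{\rho_i}\Delta\Bigr)^\kappa+\frac{h^\alpha\,2^{-i(1-2\kappa)}}{\Delta\,\ell(2^inh)}\right].
\]
The right side does not depend on $\tau'$. Its first factor has bounded average over $I$, by \eqref{spread}. Also $\ell(nh)\leq(1+i)\,\ell(2^inh)$. Since $0<\kappa<\frac12$, the sums
\[
\sum_{i\leq i_*}(\rho_i/\Delta)^{\kappa/2}\qquad\text{and}\qquad\sum_{i\geq2}\sqrt{1+i}\;2^{-i(1-2\kappa)/2}
\]
are bounded. The triangle inequality for $\HH$, Minkowski's inequality in $L^2(I)$ and \eqref{tail} complete the proof.

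\begin{lemma}\label{L3}
For $b\geq1$ we have $R_r\geq c\,36^{-r/\kappa}\varepsilon_r^2$.
\end{lemma}
{\bf Proof.} It suffices to bound $\int_\Theta\Ex_\vartheta\|\bar\vartheta-\vartheta\|^2{\rm d}\vartheta$ from below for each value of $U$. So let the procedure be deterministic. Then the event $\{\Pi_m=\pi\}$ is a product $\bigcap_j\{X_j\in\mathbb A_j(\pi)\}$. Given $\Pi_{m-1}$, the messages of round $m$ are therefore independent, and the law of $M_{j,m}$ depends on $\vartheta$ only through $\tau_j(\vartheta)$. Let $D_{j,m}(\vartheta,\vartheta')$ be the squared Hellinger distance between these conditional laws at $\vartheta$ and $\vartheta'$. It is a function of $\Pi_{m-1}$. Put
\[
D_m=\sum_jD_{j,m},\qquad Y_{j,m}(\vartheta,\vartheta')=\frac{P_{j,\tau_j(\vartheta')}(\mathbb A_j(\Pi_m))}{P_{j,\tau_j(\vartheta)}(\mathbb A_j(\Pi_m))},\qquad Y_{j,0}=1 .
\]

Let $\vartheta$ be uniform on a fixed closed disc in $\Theta$, and let the data be generated with the parameter $\vartheta$. Let $\delta\in(0,1)$ be so small that the $2\delta$-neighbourhood of the disc lies in $\Theta$. Put $h_m=\delta\varepsilon_m$ and
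\[
\Sigma_m=\sum_{l=1}^m\ \sup_{\|z\|\leq h_l}\Ex\min\bigl\{1,\sqrt{D_l(\vartheta,\vartheta+z)}\bigr\},\qquad\Sigma_0=0 .
\]
For $\|z\|\leq h_m$ we have
\begin{equation}\label{two}
\Ex\,{\rm TV}\bigl(\Pb_\vartheta^{\Pi_m},\Pb_{\vartheta+z}^{\Pi_m}\bigr)\leq\Sigma_m,\qquad
\Pb\Bigl(\min_jY_{j,m}(\vartheta,\vartheta+z)<4^{-m}\Bigr)\leq4\Sigma_m .
\end{equation}
The first bound follows by coupling the transcripts round by round. For the second, note that $(\sqrt{Y_{j,l}/Y_{j,l-1}}-1)^2$ has conditional mean $D_{j,l}$ given $(\vartheta,\Pi_{l-1})$. So the conditional probability that $Y_{j,l}/Y_{j,l-1}<\frac14$ for some $j$ is at most $\min\{1,4D_l\}$.

We now bound $\Sigma_m-\Sigma_{m-1}$. Let $\|z\|\leq h_m$ and $w=h_{m-1}$. Put $\vartheta'=\vartheta+\zeta$, where $\zeta$ is uniform on the disc $\|\zeta\|\leq w$ and independent of $\vartheta$ and the data. The laws of $(\vartheta',\Pi_{m-1})$ and $(\vartheta,\Pi_{m-1})$ differ by at most $\Sigma_{m-1}+C\delta$ in total variation. Indeed, generating the data from $\vartheta'$ instead of $\vartheta$ costs $\Sigma_{m-1}$ by \eqref{two}, and the laws of $\vartheta'$ and $\vartheta$ differ by at most $C\delta$. Together with the second bound in \eqref{two}, this gives
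\begin{align}
&\Ex\min\bigl\{1,\sqrt{D_m(\vartheta,\vartheta+z)}\bigr\}\leq5\Sigma_{m-1}+C\delta+2^{m-1}\Bigl(\sum_jE_j\Bigr)^{1/2},\label{step}\\
&E_j=\Ex\bigl[Y_{j,m-1}(\vartheta,\vartheta')\,D_{j,m}(\vartheta',\vartheta'+z)\bigr].\nonumber
\end{align}

The factor $Y_{j,m-1}$ turns the law of $\Pi_{m-1}$ into the one in which $X_j$ is generated from $\vartheta'$, while the other trajectories are still generated from $\vartheta$. Fix $\vartheta$ and these other trajectories; their law does not involve $\zeta$. Then $M=(M_{j,1},\ldots,M_{j,m})$ is a statistic of $X_j$ with at most $2^{mb}$ values. Its initial part $V=(M_{j,1},\ldots,M_{j,m-1})$ determines $\Pi_{m-1}$, and the level sets of $V$ are the corresponding sets $\mathbb A_j(\pi)$. So $D_{j,m}$ is the squared distance between the conditional laws of $M$ given $V$.

For any two equivalent laws $P,P'$,
\[
\Ex_P\,\HH^2\bigl(P^{M|V},P'^{M|V}\bigr)\leq\bigl[\HH(P^M,P'^M)+\HH(P^V,P'^V)\bigr]^2\leq4\HH^2(P^M,P'^M).
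\]
This is the triangle inequality for $P^M$, $P'^M$ and the law with marginal $P^V$ and conditional $P'^{M|V}$. We apply it with the arrival times $\tau_j(\vartheta')$ and $\tau_j(\vartheta'+z)$, which differ by at most $h_m$. Given $\vartheta$, the variable $\tau_j(\vartheta')$ lies within $w$ of $\tau_j(\vartheta)$. Its density is at most $2/w$, because the part of a circle inside a disc of radius $w$ has length at most $2\pi w$. Lemma \ref{L2} and \eqref{full} now yield
\[
\sum_jE_j\leq Ck\min\left\{nh_m^\alpha,\ \ nh_m^2\Bigl(\frac{mb}{h_{m-1}}\Bigr)^{1-2\kappa}+\frac{mb}{h_{m-1}}\,\frac{h_m^\alpha}{\ell(nh_m)}\right\}.
\]
If $\varepsilon_m=\varphi_{nk}$, the first expression gives $C\delta^\alpha$. Otherwise $b/\varepsilon_{m-1}=\beta(\varepsilon_m)$ is at most each of the two terms in \eqref{beta}. Since $\ell(nh_m)\geq\ell(n\varepsilon_m)$, the second expression then gives $Cm(\delta^\alpha+\delta^{2\kappa})$.

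By \eqref{step}, $\Sigma_m\leq6\Sigma_{m-1}+C3^m\delta^\kappa$, and so $\Sigma_r\leq C6^r\delta^\kappa$. Choose $\delta=c\,6^{-r/\kappa}$ so that $\Sigma_r\leq\frac12$. For $\|z\|=h_r$ we have
\[
\Ex_\vartheta\|\bar\vartheta-\vartheta\|^2+\Ex_{\vartheta+z}\|\bar\vartheta-\vartheta-z\|^2\geq\frac{h_r^2}2\Bigl(1-{\rm TV}\bigl(\Pb_\vartheta^{\Pi_r},\Pb_{\vartheta+z}^{\Pi_r}\bigr)\Bigr).
\]
Averaging over $\vartheta$ and using \eqref{two} proves the lemma.

\bigskip
We turn to the upper bound. The next lemma is a version of the bound for BE in \cite[Section 1.5]{IH81}. We include the proof because we need the dependence on $G$ and $p$.

\begin{lemma}\label{L4}
Let $\mathbb V\ni0$ be a bounded measurable subset of the line or the plane, such that $\{u\in\mathbb V:\|u\|\leq y\}$ has measure at least $cy^2$ for $y\leq1$. Let $(\Pb_u,u\in\mathbb V)$ be a measurable family of equivalent laws, and $Z(u)={\rm d}\Pb_u/{\rm d}\Pb_0$. Suppose that for some $G\geq1$
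\[
\HH^2(\Pb_u,\Pb_{u'})\leq C\|u-u'\|,\qquad\Ex_0Z^{1/2}(u)\leq Ce^{-\|u\|^{1/2}/G}.
\]
Then $\tilde u=\int_{\mathbb V}uZ(u){\rm d}u/\int_{\mathbb V}Z(u){\rm d}u$ satisfies $(\Ex_0\|\tilde u\|^p)^{1/p}\leq C(pG)^5$ for all $p\geq2$.
\end{lemma}
{\bf Proof.} We have $\Ex_0|Z(u)-Z(u')|\leq C\|u-u'\|^{1/2}$. Let $J$ be the integral of $Z$ over $\mathbb V$, let $J_l$ be its part over $l\leq\|u\|<l+1$, and put $e_l=e^{-\sqrt l/G}$. Cut this ring into at most $C(l+1)^2y^{-2}$ pieces of diameter at most $y=e_l^{4/9}$. Replacing $Z$ on each piece by its value at one point, we find
\[
\Ex_0J_l^{1/2}\leq C(l+1)^2(y^{-2}e_l+y^{1/4})\leq C(l+1)^2e_l^{1/9}.
\]
Integration over $\|u\|\leq y$ and Markov's inequality give $\Pb_0(J<cy^2/2)\leq Cy^{1/2}$ for any $y\leq1$. Taking now $y=e_l^{2/27}$, we get
\[
\Ex_0(J_l/J)\leq\Ex_0(J_l/J)^{1/2}\leq Cy^{1/2}+Cy^{-1}\Ex_0J_l^{1/2}\leq C(l+1)^2e_l^{1/27}.
\]
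By Jensen's inequality, $\Ex_0\|\tilde u\|^p\leq C\sum_{l\geq0}(l+1)^{p+2}e_l^{1/27}\leq(CpG)^{2p+6}$. Finally, $2p+6\leq5p$.

\begin{lemma}\label{L5}
Let $\varphi_{nk}\leq w\leq\varphi_n$, $b\geq\ln(nk)$ and $\varepsilon=\Psi(b/w)$. For every real $a$ there is a randomized statistic $M=M(a)$ of one detector, of length at most $Cb$ bits, such that for $\tau,\tau'\in[10,T-10]$ and $s=|\tau-\tau'|$
\begin{align}
k\,\HH^2(P_\tau^M,P_{\tau'}^M)&\leq C(s/\varepsilon)^2,\label{up}\\
k\,\HH^2(P_\tau^M,P_{\tau'}^M)&\geq c\min\{s,w\}/\varepsilon\qquad\text{if }s\geq\varepsilon,\ |\tau-a|\leq w.\label{low}
\end{align}
\end{lemma}
{\bf Proof.} {\it The message.} If the minimum in \eqref{beta} is attained by the first term, put $q=1$ and $d=1/\beta(\varepsilon)$. Then $d=\varepsilon$ when $\varepsilon=\varphi_{nk}$, and $d=w/b$ otherwise. In the remaining case put $q=q_\varepsilon$ and $d=\varepsilon$. In both cases
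\begin{equation}\label{bal}
\varepsilon\leq d\leq w,\qquad knq\,d^{2\kappa-1}=\varepsilon^{-2}.
\end{equation}
Keep each Poisson event independently with probability $q$. Consider the cells of the grid $d\mathbb Z$ contained in $[0,T]\cap[a-6w,a+6w]$. Call a cell {\it marked} if it contains more than $\mu=nq\lambda_0d$ retained events. Group consecutive cells into blocks of $g=\lceil1/\mu\rceil$ cells; the last block may be shorter. For each block, the message gives the position of the first marked cell or says that there is none.

{\it Its length.} There are at most $1+12w/(dg)$ blocks, each of $\lceil\log_2(1+g)\rceil$ bits. As $q\geq1/k$ and $n\varepsilon\geq1/k$, we have $g\leq Ck^2$. In the first case the length is thus at most $C\ln k+Cw/d$. In the second case, comparison of the terms in \eqref{beta} gives $n\varepsilon\leq q^{2\kappa/(1-2\kappa)}$. Hence $\ln(1+g)\leq C\ell(n\varepsilon)$, and the length is at most $C\ln k+Cwnq\,\ell(n\varepsilon)$. Both bounds are $C\ln k+Cw\beta(\varepsilon)\leq Cb$.

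{\it Reduction to cells.} Let $x_i,x_i'\geq\mu$ be the mean retained counts in cell $i$ under $\tau,\tau'$. Let $p_i,p_i'$ be the probabilities that the cell is marked, and let $\HH_i$ be the distance between these Bernoulli laws. The squared distance for one block equals
\[
\sum_i\HH_i^2\prod_{l<i}\sqrt{(1-p_l)(1-p_l')},
\]
with indices running through the block. For $g=1$ the product is empty. For $g>1$ we have $\mu<1$ and the mean count of the block is at most $Cg\mu\leq C$, so the products are at least $c$. The blocks are independent, whence
\begin{equation}\label{cells}
c\min\Bigl\{1,\sum_i\HH_i^2\Bigr\}\leq\HH^2(P_\tau^M,P_{\tau'}^M)\leq\sum_i\HH_i^2 .
\end{equation}
Comparison with the Poisson counts gives $\HH_i^2\leq(x_i-x_i')^2/\mu$. Conversely,
\begin{equation}\label{bit}
\HH_i^2\geq c(x_i-x_i')^2/\mu\qquad\text{if }x_i,x_i'\leq\mu+C\mu w^\kappa .
\end{equation}
To see this, note that $\mu w^\kappa\leq C\min\{\mu,\sqrt\mu\}$. The probability of a mark, as a function of the mean $x$, has derivative $e^{-x}x^{\lfloor\mu\rfloor}/\lfloor\mu\rfloor!$. For $\mu\geq1$ this is at least $c/\sqrt\mu$ on the stated range, by Stirling's formula. For $\mu<1$ it is at least $c$, while $p_i,p_i'\leq C\mu$. In both cases \eqref{bit} follows from $\HH_i^2\geq(p_i-p_i')^2/(4\max\{p_i,p_i'\})$.

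{\it Proof of \eqref{up}.} Put $\tau_-=\min\{\tau,\tau'\}$ and number the cells of the grid $i=1,2,\ldots$ from the one containing $\tau_-$. By \eqref{diff}, $|x_i-x_i'|\leq Cnqs\,d^\kappa i^{\kappa-1}$. Since $\sum i^{2\kappa-2}<\infty$, we get $\sum\HH_i^2\leq Cnqs^2d^{2\kappa-1}$. Now use \eqref{bal}.

{\it Proof of \eqref{low}.} All cells in $[\tau-5w,\tau+5w]$ are used in the message. First let $s\leq4d$, and take $y\in[4d,5d)$ such that $\tau_-+y$ is a grid point. At most six cells meet $(\tau_-,\tau_-+y]$, and \eqref{bit} applies to them. The sum of $x_i-x_i'$ over these cells has absolute value
\[
nq\int_{y-s}^yS(t)\,{\rm d}t\geq cnqs\,d^\kappa .
\]
Hence $k\sum\HH_i^2\geq cknqs^2d^{2\kappa-1}=c(s/\varepsilon)^2$.

Next let $s>4d$ and put $y=\min\{s,4w\}\geq4d$. Consider the interval $[\tau+y/2,\tau+y]$ if $\tau'>\tau$, and $[\tau-y/2,\tau]$ otherwise. On it one signal vanishes and the other is at least $cy^\kappa$. It contains at least $y/(6d)$ cells. The probability of a mark increases with the mean, so \eqref{bit} gives $\HH_i^2\geq c\mu y^{2\kappa}$ for each of them. By \eqref{bal}, $k\sum\HH_i^2\geq cknqy^\alpha\geq c(y/\varepsilon)^\alpha$.

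In both cases $k\sum\HH_i^2\geq c\min\{s,w\}/\varepsilon$. Since $w/\varepsilon\leq k$, \eqref{cells} gives \eqref{low}.

\begin{lemma}\label{L6}
Let $w,b,\varepsilon$ be as in Lemma \ref{L5}, and let numbers $a_1,\ldots,a_k$ be given. There are messages of at most $Cb$ bits, the $j$-th depending only on $(X_j,a_j,U)$, and an estimator $\hat\vartheta\in\overline\Theta$ based on these messages, $U$ and $a_1,\ldots,a_k$, with the following property. For $\vartheta\in\Theta$ put
\[
W=1+\frac1w\Bigl(\frac1k\sum_j|a_j-\tau_j(\vartheta)|^2\Bigr)^{1/2}.
\]
Then for all $p\geq2$
\[
\|\hat\vartheta-\vartheta\|\leq(k+2AW)w,\qquad\bigl(\Ex_\vartheta\|\hat\vartheta-\vartheta\|^p\bigr)^{1/p}\leq Cp^5W^{10}\varepsilon .
\]
\end{lemma}
{\bf Proof.} Let $U$ contain independent integers $\xi_j$ with $\Pb(\xi_j=i)$ proportional to $(1+|i|)^{-2}$, $i\in\mathbb Z$. Detector $j$ sends $M_j=M(a_j+w\xi_j)$. The random shift gives it a chance to cover the front even when $a_j$ is inaccurate.

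Put $v=w/\varepsilon\in[1,k]$. Let $\vartheta^\circ$ be a measurably chosen minimizer of $\sum_j|a_j-\tau_j(\cdot)|^2$ on $\overline\Theta$. By $\mathscr C_3$, $\|\vartheta^\circ-\vartheta\|\leq2AWw$. Let $\hat\vartheta$ be the BE based on the pairs $(\xi_j,M_j)$, for the uniform prior on the part of $\Theta$ within distance $vw$ of $\vartheta^\circ$. Then $\|\hat\vartheta-\vartheta\|\leq(v+2AW)w$, which gives the first claim. If $v<4AW$, this bound is at most $CW^2\varepsilon$, and we are done.

Let $v\geq4AW$. We apply Lemma \ref{L4} to the parameter $\vartheta+\varepsilon u$ ranging over the support of the prior, where $\|u\|\leq2v^2$. This support contains all points of $\Theta$ within $\varepsilon/2$ of $\vartheta$, so the volume condition follows from the convexity of $\Theta$. By \eqref{up}, the squared distance between the laws at $u$ and $u'$ is at most $\min\{2,C\|u-u'\|^2\}\leq C\|u-u'\|$.

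Now let $\|u\|\geq2A$. The functions $\tau_j$ are $1$-Lipschitz. By $\mathscr C_3$, at least $k/(2A^2)$ detectors therefore satisfy
\[
|\tau_j(\vartheta+\varepsilon u)-\tau_j(\vartheta)|\geq\varepsilon\|u\|/(2A)\geq\varepsilon .
\]
By Chebyshev's inequality, at most $k/(4A^2)$ of them have $|a_j-\tau_j(\vartheta)|>2AWw$. For each of the others, $|a_j+w\xi_j-\tau_j(\vartheta)|\leq w$ with probability at least $cW^{-2}$. By \eqref{low}, the sum over $j$ of the squared distances between the laws of $(\xi_j,M_j)$ at $0$ and $u$ is at least
\[
cW^{-2}\min\{\|u\|,v\}\geq cW^{-2}\|u\|^{1/2}.
\]
Affinities multiply, so Lemma \ref{L4} applies with $G=CW^2$. This proves the lemma.

\bigskip
We now construct the procedure for a fixed $r$. By independent marking, each detector splits its events into $r+1$ independent Poisson processes, numbered $0,\ldots,r$. Each follows the model \eqref{model} with $S_j$ and $\lambda_0$ divided by $r+1$. Only the constants change.

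From process $0$, detector $j$ computes the BE of $\tau_j$ for the uniform prior on $[0,T]$, and rounds it to a point $a_j$ of the grid $\varphi_n\mathbb Z$. By \eqref{full} and Lemma \ref{L4}, $\Ex_\vartheta|a_j-\tau_j(\vartheta)|^p\leq C_{p,r}\varphi_n^p$ for all $p\geq2$. In round $1$ the detector sends $a_j$, which takes at most $C\ln(nk)$ bits. It also sends the message of Lemma \ref{L6}, computed from process $1$ with $w=\varepsilon_0$. This gives an estimator $\hat\vartheta_1$. In round $m\geq2$ we apply Lemma \ref{L6} to process $m$, with $w=\varepsilon_{m-1}$, $a_j=\tau_j(\hat\vartheta_{m-1})$ and fresh randomization, and obtain $\hat\vartheta_m$.

Let $W_m$ be the value of $W$ in round $m$. All moments of $W_1$ are bounded, and $W_{m+1}\leq1+\|\hat\vartheta_m-\vartheta\|/\varepsilon_m$. The data of each round are independent of its centres $a_j$. By Lemma \ref{L6} and induction, all moments of $\|\hat\vartheta_m-\vartheta\|/\varepsilon_m$ are bounded, uniformly in $\vartheta,n,k,b$.

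This procedure uses at most $Lb$ bits per round, where $L=L_r\geq1$ is a constant. We therefore run it with $b/L\geq\ln(nk)$ in place of $b$. By \eqref{reg} and induction, this multiplies $\varepsilon_m$ by at most $L^m$. Together with Lemma \ref{L3}, this proves Theorem \ref{T1}.

\bigskip\noindent
{\bf Proof of Corollary \ref{Cor}.} Solving for the first term in \eqref{beta} gives
\begin{equation}\label{rec}
\Psi(b/w)\leq\varphi_{nk}\max\Bigl\{1,\Bigl(\frac w{b\,\varphi_{nk}}\Bigr)^\gamma\Bigr\}.
\end{equation}
If $k\leq n^{2\kappa}$, then $n\varepsilon\geq1$ for all $\varepsilon\geq\varphi_{nk}$, so the first term is the smaller one and \eqref{rec} is an equality. Iteration gives {\bf c}).

For general $k$ and $r=1$, the first term in \eqref{beta} equals $b/\varphi_n$ when $\varepsilon^2=\varphi_n^2/(kb^{1-2\kappa})$. The second does so when $\ell(n\varepsilon)(n\varepsilon)^{-\alpha}=kb/N^{\alpha+1}$. In that case $\ell(n\varepsilon)\asymp\ln(e+kb/N^{\alpha+1})$ and $\varepsilon^\alpha=\varphi_n^\alpha N\ell(n\varepsilon)/(kb)$. This proves the formula for $R_1$. Finally, by \eqref{reg}, $\varepsilon_1=O(\varphi_{nk})$ if and only if $\varphi_n\beta(\varphi_{nk})=O(b)$, and
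\[
\varphi_n\beta(\varphi_{nk})=\min\{K,\ N\ln(e+K/N)\}\asymp N\ln(1+K/N).
\]

\bigskip\noindent
{\bf Proof of Theorem \ref{T2}.} We begin with the converse. Equality holds in \eqref{rec} and $\gamma+\gamma^2+\dots<1$, so Lemma \ref{L3} gives $R_r/\varphi_{nk}^2\geq c^rK^{2\gamma^r}b^{-2}$. Since $\gamma^r\geq(\ln k)^{\eta-1}$, the logarithm of this bound is at least $(\ln k)^\eta-O(\ln\ln k)$, which tends to infinity.

For the direct part we may assume that $k$ is large, since for bounded $k$ one round suffices by Theorem \ref{T1}. Put $r_0=\lceil r_k\rceil$. Split half of the events into $r_0+1$ equal parts. Each follows the model \eqref{model} with $n'=n/(2r_0+2)$ in place of $n$ and with unchanged constants. If $n'<1$, then $N\leq n\leq2r_0+2$; we treat this case at the end. So let $n'\geq1$.

Run $r_0$ rounds of the procedure above, using in round $m$ the window $w_{m-1}$, where
\[
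w_0=\varphi_{n'},\qquad w_m=(\ln k)^{12}K^{\gamma^m}\varphi_{n'k}\leq\varphi_{n'},\quad m\geq1 .
\]
By \eqref{rec}, the value of $\varepsilon$ in round $m$ is at most $w_m/(\ln k)^6$. The variables $|a_j-\tau_j|^2/w_0^2$ of the first round are independent and have bounded moments of all orders. By Rosenthal's inequality, $W_1\leq C$ outside an event whose probability decays faster than every power of $k$. If $W_m\leq C$, then Lemma \ref{L6} with $p=\ln k$ shows that $\|\hat\vartheta_m-\vartheta\|>w_m$ has conditional probability at most $(C/\ln k)^{\ln k}$. If this event does not occur, then $W_{m+1}\leq2$.

Thus $\|\hat\vartheta_{r_0}-\vartheta\|\leq w_{r_0}\leq(\ln k)^{13}\varphi_{nk}$ outside an event whose probability decays faster than every power of $k$. On that event, iteration of the first bound of Lemma \ref{L6} gives $\|\hat\vartheta_{r_0}-\vartheta\|\leq C^{r_0}kW_1\varphi_{n'}\leq k^3W_1\varphi_{nk}$. So all moments of $\|\hat\vartheta_{r_0}-\vartheta\|/((\ln k)^{13}\varphi_{nk})$ are bounded.

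Use the other half of the events for four more rounds as in Theorem \ref{T1}, starting from $w=(\ln k)^{13}\varphi_{nk}$. By \eqref{rec}, each round replaces $y=w/\varphi_{nk}$ by at most $\max\{1,(y/\ln k)^{1/2}\}$. The exponent of $\ln k$ falls from $13$ to at most $6$, $\frac52$, $\frac34$ and $0$. Hence $R_{r_0+4}\leq C\varphi_{nk}^2$.

It remains to consider $N\leq2r_0+2$. Then the second term in \eqref{beta} gives $\varphi_n\beta(\varphi_{nk})\leq C(\ln k)^2$, so $\varepsilon_1\leq C\varphi_{nk}\ln k$ by \eqref{reg}. By \eqref{rec}, $\varepsilon_2\leq C\varphi_{nk}$, and two rounds suffice by Theorem \ref{T1}.

\section{Discussion}

The optimal procedure extends the two-step method of \cite{CK,CDK}. The estimated arrival time is still transmitted, but it only selects a window, and the rest of the message describes the events inside that window. The estimator is the BE computed from these descriptions. The only feedback needed is the current estimate of the position, although the lower bound allows every detector to see all earlier messages.

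Both restrictions on $\kappa$ are used in Lemma \ref{L2}. One of the two series there converges because $\kappa>0$, and the other because $\kappa<\frac12$. This agrees with the formulas at the endpoints. Setting $\kappa=0$ formally gives $N=1$, so the critical length $N\ln(1+K/N)$ becomes logarithmic. Setting $\kappa=\frac12$ removes $b$ from {\bf b}). This suggests that the polynomial cost is absent for change-point and smooth fronts and belongs to the cusp case between them.

Several questions are not settled here. For $b$ of smaller order than $\ln(nk)$ we have only the lower bound, and we do not claim that it is sharp there. We do not find exact constants, in particular the loss of efficiency for fixed $k$. Finally, Lemma \ref{L2} uses the fact that the signal vanishes before it arrives. A two-sided cusp $|t-\tau|^\kappa$, as in \cite{D03}, would need a further argument.

\begin{thebibliography}{99}

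\bibitem{ACST} Acharya, J., Canonne, C.L., Sun, Z. and Tyagi, H. (2022) The role of interactivity in structured estimation. arXiv:2203.06870.

\bibitem{BHO} Barnes, L.P., Han, Y. and \"Ozg\"ur, A. (2019) Lower bounds for learning distributions under communication constraints via Fisher information. arXiv:1902.02890.

\bibitem{BLM} Boucheron, S., Lugosi, G. and Massart, P. (2013) {\it Concentration Inequalities.} Oxford: Oxford University Press.

\bibitem{BGMNW} Braverman, M., Garg, A., Ma, T., Nguyen, H.L. and Woodruff, D.P. (2016) Communication lower bounds for statistical estimation problems via a distributed data processing inequality. {\sl Proc. 48th ACM STOC}, 1011--1020.

\bibitem{CW} Cai, T.T. and Wei, H. (2024) Distributed Gaussian mean estimation under communication constraints: optimal rates and communication-efficient algorithms. {\sl J. Mach. Learn. Res.} 25.

\bibitem{CDFK} Chernoyarov, O.V., Dachian, S., Farinetto, C. and Kutoyants, Yu.A. (2022) Localization of two radioactive sources on the plane. arXiv:2211.08766.

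\bibitem{CDK} Chernoyarov, O.V., Dachian, S. and Kutoyants, Yu.A. (2018) Poisson source localization on the plane. Cusp case. arXiv:1806.06400.

\bibitem{CK} Chernoyarov, O.V. and Kutoyants, Yu.A. (2018) Poisson source localization on the plane. Smooth case. arXiv:1806.06382.

\bibitem{D03} Dachian, S. (2003) Estimation of cusp location by Poisson observations. {\sl Stat. Inference Stoch. Process.} 6, 1, 1--14.

\bibitem{DM} Dellacherie, C. and Meyer, P.-A. (1982) {\it Probabilities and Potential B.} Amsterdam: North-Holland.

\bibitem{FKT} Farinetto, C., Kutoyants, Yu.A. and Top, A. (2018) Poisson source localization on the plane. Change-point case. arXiv:1806.06381.

\bibitem{IH81} Ibragimov, I.A. and Khasminskii, R.Z. (1981) {\it Statistical Estimation. Asymptotic Theory.} New York: Springer.

\bibitem{Kut98} Kutoyants, Yu.A. (1998) {\it Statistical Inference for Spatial Poisson Processes.} New York: Springer.

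\bibitem{LBM} Lan, Y., Banerjee, M. and Michailidis, G. (2009) Change-point estimation under adaptive sampling. {\sl Ann. Statist.} 37, 1752--1791.

\bibitem{Liu} Liu, J. (2021) A few interactions improve distributed nonparametric estimation, optimally. arXiv:2107.00211.

\bibitem{VV} Vempaty, A. and Varshney, L.R. (2014) The non-regular CEO problem. arXiv:1408.0573.

\bibitem{W} Weiss, A. (2026) On the suboptimality of rate--distortion-optimal compression: fundamental accuracy limits for distributed localization. arXiv:2603.23006.

\bibitem{ZDJW} Zhang, Y., Duchi, J.C., Jordan, M.I. and Wainwright, M.J. (2013) Information-theoretic lower bounds for distributed statistical estimation with communication constraints. {\sl Adv. Neural Inf. Process. Syst.} 26.

\bibitem{ZL} Zhu, Y. and Lafferty, J. (2018) Distributed nonparametric regression under communication constraints. arXiv:1803.01302.

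\end{thebibliography}
\end{document}
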